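# FOLLOW THE IMPROVEMENT TO THE END: MINIMAX RATES FOR A TRUST-REGION STEP WITH A REALIZABLE CRITIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent guarantee for tracking proximal ascent targets needs no coverage assumption when the trust-region radius $\epsilon$ satisfies $\gamma(1+\epsilon^2)<1$. However, it assumes exact advantages and certifies only one tilt of the behavior policy. We study how well the *best* policy in the trust region can be learned from $n$ independent transitions drawn from the behavior occupancy. We take $\gamma\ge 1/2$ and returns in $[0,1]$, and assume that a finite critic class $\mathcal F$ contains the action values of that best policy. We assume neither Bellman completeness nor state coverage. For $\gamma\epsilon^2\le(1-\gamma)/2$, a one-pass temporal-difference algorithm has expected suboptimality $O\big(\frac{\epsilon}{1-\gamma}\sqrt{\log|\mathcal F|/n}\big)$. This is minimax optimal up to an absolute constant once $n\ge\log_2|\mathcal F|/(1-\gamma)$. For trust regions of any size and shape, we identify an exponent $\alpha$ and attain the rate $(\log|\mathcal F|/n)^\alpha$, up to logarithmic and horizon factors. The exponent is optimal for every nontrivial region shared by all states, and bounded concentrability does not improve it. It equals $1/2$ exactly when $\gamma(1+\epsilon^2)\le1$, so the step-size condition marks a statistical phase transition.

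## 1 INTRODUCTION

Policy optimization in reinforcement learning (RL) alternates between collecting a batch with a behavior policy and updating that policy inside a trust region (Kakade & Langford, 2002; Schulman et al., 2015; 2017). Since interaction is expensive, one would like to extract all the improvement that the region offers before collecting again. How much data does this take, and how large can the region be? Two lines of work give partial answers.

The first, *policy improvement bounds*, controls distribution shift through the size of the step. Follow-the-Improvement RL (FIRL; Anonymous, 2027) considers targets whose per-state $\chi^2$ divergence from the behavior policy is at most $\epsilon^2$. It shows that a small on-policy tracking loss guarantees improvement when $\gamma(1+\epsilon^2)<1$. Its targets are built from exact advantages, and they can be worse than other policies in the region. The analysis also leaves open whether the step-size condition is necessary. The common choice $\gamma=0.99$, $\epsilon=0.2$ violates it.

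The second, *batch value learning*, accounts for the error of a learned critic. Standard guarantees require a critic class closed under Bellman backups (*completeness*) and data that cover the relevant states (Munos & Szepesvári, 2008; Chen & Jiang, 2019). If the class merely contains the correct critic (*realizability*), ordinary coverage is insufficient (Foster et al., 2022; Jia et al., 2024). Positive results then use stronger coverage conditions or quantitative substitutes for completeness (Xie & Jiang, 2021; Zanette, 2023). Both involve the unknown dynamics.

We show that, for on-policy transitions and a realizable critic, the geometry of the trust region determines the worst-case rate. The designer chooses this geometry, so the rate is known before any data are collected.

Our contributions, for independent transitions and a finite realizable class, are:

- **The minimax rate for small steps.** For $\gamma\epsilon^2\le(1-\gamma)/2$ and $n\ge\log_2|\mathcal F|/(1-\gamma)$, the worst-case suboptimality is of order $\frac{\epsilon}{1-\gamma}\sqrt{\log|\mathcal F|/n}$, with absolute constants (Theorems 1 and 3). At $\epsilon\asymp\sqrt{1-\gamma}$, the sample complexity is linear in the horizon.
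- **The exact exponent for every step size.** One equation in the moments of the allowed likelihood ratios gives an attainable rate exponent (Theorem 2 and Corollary 1). It is optimal for each nontrivial region shared by all states (Theorem 4).
- **A phase transition at the FIRL condition.** The exponent falls below $1/2$ exactly when $\gamma(1+\epsilon^2)>1$. The slowdown persists when the data cover every policy with a constant independent of $n$ (Theorem 4).
- **A one-pass algorithm.** Both upper bounds come from a multiplicative temporal-difference update over $\mathcal F$. Least-squares fitted iteration, in contrast, can diverge beyond the threshold (Proposition 1).

## 2 PRELIMINARIES

**Markov decision processes.** We consider an MDP $(\mathcal S,\mathcal A,P,r,d_0,\gamma)$ with finite state and action spaces. Their sizes do not enter our upper bounds. Throughout, $\gamma\in[1/2,1)$, $h=1-\gamma$ and $H=1/h$. Rewards lie in $[0,h]$, so all values and returns $\eta(\pi)$ lie in $[0,1]$. The behavior policy is $\pi_0$, and its occupancy is $d_{\pi_0}(s)=h\sum_t\gamma^t\,\mathbb P^{\pi_0}(s_t=s)$.

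**Data.** A *transition* $(s,a,r,s')$ has $s\sim d_{\pi_0}$, $a\sim\pi_0(\cdot|s)$, $r=r(s,a)$ and $s'\sim P(\cdot|s,a)$. We write $\|\cdot\|_p$ for the $L^p$ norm under this law. The flow equation for $d_{\pi_0}$ gives

$$\gamma\,\mathbb E[u(s')]\le\mathbb E[u(s)]\qquad\text{for every }u\ge0.\tag{1}$$

**Trust regions.** At each state, $\mathcal R(s)$ is a compact set of action distributions. It contains $\pi_0(\cdot|s)$, and its members are absolutely continuous with respect to $\pi_0(\cdot|s)$. Let $\Pi$ be the set of stationary policies with $\pi(\cdot|s)\in\mathcal R(s)$ for all $s$. The *moment profile* and the *radius* of the region are

$$m(q)=\max_s\max_{\nu\in\mathcal R(s)}\mathbb E_{a\sim\pi_0(\cdot|s)}\Big[\Big(\frac{\nu(a)}{\pi_0(a|s)}\Big)^q\Big],\qquad \epsilon=\sqrt{m(2)-1}.$$

When $\mathcal R(s)$ is a $\chi^2$ ball, $\Pi$ contains every admissible FIRL target of the corresponding step size.

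**Value functions.** For a critic $f:\mathcal S\times\mathcal A\to\mathbb R$, define

$$V_f(s)=\max_{\nu\in\mathcal R(s)}\langle\nu,f(s,\cdot)\rangle,\qquad(\mathcal Tf)(s,a)=r(s,a)+\gamma\,\mathbb E[V_f(s')\mid s,a].$$

Let $\pi_f\in\Pi$ attain the maximum. The operator $\mathcal T$ is a sup-norm contraction. We denote its fixed point by $Q^\dagger$, and write $V^\dagger=V_{Q^\dagger}$ and $\pi^\dagger=\pi_{Q^\dagger}$.

**Policy performance.** By the performance difference lemma (Kakade & Langford, 2002),

$$\operatorname{Sub}(\pi):=\eta(\pi^\dagger)-\eta(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi\big[V^\dagger(s_t)-\langle\pi(\cdot|s_t),Q^\dagger(s_t,\cdot)\rangle\big].\tag{2}$$

For $\pi\in\Pi$ every term is nonnegative, so $\pi^\dagger$ is the best policy in the region. A *learner* knows $\gamma$, $\pi_0$, $\mathcal R$ and the critic class. It sees $n$ independent transitions and outputs a policy in $\Pi$. It does not know $P$ or $d_0$.

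## 3 LEARNING THE BEST POLICY IN A TRUST REGION

### 3.1 Overview

We fix a finite class $\mathcal F\subset[0,1]^{\mathcal S\times\mathcal A}$ with $|\mathcal F|\ge2$, and write $L=\log|\mathcal F|$.

**Assumption 1** (Realizability)**.** $Q^\dagger\in\mathcal F$.

The trust region makes $\mathcal T$ a contraction in an $L^p$ norm of the data, where $p$ grows with the step size (Section 3.2). We exploit this by reweighting an ensemble of critics with temporal-difference (TD) errors (Section 3.3). The update depends on a *link function*. One link gives the optimal horizon dependence for small steps (Section 3.4), and another gives the optimal exponent for all steps (Section 3.5).

### 3.2 Contraction in the data norm

**Lemma 1** (Contraction and change of measure)**.** *Let $p\ge2$, $1/p+1/q=1$ and $\kappa=(\gamma\,m(q))^{1/q}$. For all critics $f,g$,*

$$\|\mathcal Tf-\mathcal Tg\|_p\le\kappa\,\|f-g\|_p.\tag{3}$$

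*If $\kappa<1$, then for every $\pi\in\Pi$ and $u:\mathcal S\to[0,\infty)$,*

$$\sum_{t\ge0}\gamma^t\,\mathbb E^\pi[u(s_t)]\le\frac{H^{1/p}}{(1-\kappa^q)^{1/q}}\,\|u\|_p.\tag{4}$$

The proof is in Appendix A.1. At $p=2$, the condition $\kappa<1$ is the FIRL step-size condition, and (4) is its occupancy bound (Anonymous, 2027, Lemma 5). Since $m(1)=1$, every trust region has $\kappa<1$ for large enough $p$. Least-squares regression, however, can fail once the case $p=2$ is unavailable.

**Proposition 1** (Threshold for least squares)**.** *Consider the iteration that applies $\mathcal T$ and then projects in $\|\cdot\|_2$ onto a closed convex class containing $Q^\dagger$. If $\gamma(1+\epsilon^2)<1$, it converges geometrically to $Q^\dagger$ in $\|\cdot\|_2$. For every $(\gamma,\epsilon)$ with $\gamma(1+\epsilon^2)>1$, it can diverge on an instance with a one-dimensional linear class.*

### 3.3 Ensemble temporal-difference learning

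A *link* is a continuous function $\psi:[0,1]^2\to[-1,1]$ that is strictly increasing in its first argument and satisfies $\psi(v,v)=0$. For a transition, write $\mathrm{TD}_f=f(s,a)-r-\gamma V_f(s')$.

---

**Algorithm 1** Ensemble TD

**Require:** link $\psi$, learning rate $\lambda\in(0,1/2]$, uniform weights $w_1$ on $\mathcal F$

**for** $i=1,\dots,n$ **do**

1. Define $f_i(s,a)$ as the unique $u\in[0,1]$ with $\sum_{g\in\mathcal F}w_i(g)\,\psi(u,g(s,a))=0$.
2. On transition $i$, compute $X_i(g)=\psi\big(f_i(s_i,a_i),g(s_i,a_i)\big)\,\mathrm{TD}_{f_i}$.
3. Set $w_{i+1}(g)=w_i(g)\,(1+\lambda X_i(g))$.

**end for**

**Return** the target $\pi^\star=\pi_{\bar f}$, where $\bar f=\frac1n\sum_if_i$.

---

Step 1 ensures that the weights always sum to one. No member of $\mathcal F$ can therefore gain weight indefinitely, which yields the following bound.

**Lemma 2** (Weight budget)**.** *For a fresh transition, let $X=\psi(f(s,a),g(s,a))\,\mathrm{TD}_f$ and $\Phi_g(f)=\mathbb E[X]-\lambda\,\mathbb E[X^2]$. For every $g\in\mathcal F$,*

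$$\frac1n\sum_{i=1}^n\mathbb E\big[\Phi_g(f_i)\big]\le\frac{L}{\lambda n}.\tag{5}$$

The update and this lemma follow the Prod forecaster (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). The choice of prediction in Step 1 follows defensive forecasting (Vovk et al., 2005). Our task is to find links for which $\Phi_{Q^\dagger}(f)$ controls the suboptimality of $\pi_f$.

### 3.4 Guarantee for small steps

For $\gamma(1+\epsilon^2)<1$, let $C_\epsilon^2=\gamma\epsilon^2/(1-\gamma(1+\epsilon^2))$ be the constant in the FIRL bound.

**Theorem 1** (Small steps)**.** *Let Assumption 1 hold and let $\gamma(1+\epsilon^2)<1$. Run Algorithm 1 with*

$$\psi(u,v)=\tfrac12(u-v)(1+\beta v^2),\qquad\beta=\frac1{50(1+C_\epsilon^2)},\qquad\lambda=\frac\beta{16}.$$

*Then*

$$\mathbb E[\operatorname{Sub}(\pi^\star)]\le1200\,(1+C_\epsilon^2)^{3/2}\,\frac{\epsilon}{1-\gamma}\sqrt{\frac{\log|\mathcal F|}{n}}.\tag{6}$$

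The proof is in Appendix A.2. If $\gamma\epsilon^2\le(1-\gamma)/2$, then $C_\epsilon\le1$ and the prefactor is an absolute constant. Accuracy $\delta$ then requires $O(\epsilon^2H^2L/\delta^2)$ transitions, which is at most $O(HL/\delta^2)$.

**Why the link is curved.** The factor $1+\beta v^2$ never exceeds $1.02$, but our horizon bound depends on it. The second moment of the update contains the squared critic error times the variance of the next value. By convexity, $(Q^\dagger)^2$ drifts upward along the process by roughly that same variance. Weighting the link by $(Q^\dagger)^2$ therefore puts a matching term in the mean of the update. The two terms cancel at a learning rate that does not shrink with the horizon, and no variance has to be estimated. This use of a convex weight is in the spirit of Burkholder's method for martingale inequalities (Osękowski, 2012).

### 3.5 Guarantee for arbitrary steps

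The next theorem, proved in Appendix A.3, also allows a misspecified class.

**Theorem 2** (Arbitrary steps)**.** *Choose $p\ge2$ with $\kappa<1$ in Lemma 1, and let $\zeta=\min_{g\in\mathcal F}\|g-Q^\dagger\|_p$. Run Algorithm 1 with $\psi(u,v)=\operatorname{sign}(u-v)|u-v|^{p-1}$ and $\lambda=(1-\kappa)/2$. Then*

$$\mathbb E[\operatorname{Sub}(\pi^\star)]\le\frac{4H^{1/p}}{1-\kappa}\left[\Big(\frac{4L}{(1-\kappa)^2n}\Big)^{1/p}+\frac{5\zeta}{1-\kappa}\right].\tag{7}$$

Optimizing over $p$ leads to the *exponent of the trust region*,

$$\alpha=1-\frac1{q_*},\qquad q_*=\max\{q\in[1,2]:\gamma\,m(q)\le1\}.\tag{8}$$

Since $m$ is continuous and $m(1)=1$, we have $\alpha>0$. Moreover, $\alpha=1/2$ if and only if $\gamma(1+\epsilon^2)\le1$.

**Corollary 1** (Rate for every region)**.** *Let Assumption 1 hold and $n\ge3$. With $1/p=\alpha(1-1/\log n)$, the algorithm of Theorem 2 satisfies*

$$\mathbb E[\operatorname{Sub}(\pi^\star)]\le16\,H^{5/2}(\log n)^2\Big(\frac{\log|\mathcal F|}{n}\Big)^{\alpha}.\tag{9}$$

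**Remark 1** (Imperfect tracking)**.** A parameterized policy $\pi_\theta$ can be fitted to $\pi^\star$ as in FIRL. Let $\mathcal L_{\rm TV}(s)=\sum_a|\pi^\star(a|s)-\pi_\theta(a|s)|$. The performance difference lemma gives $\eta(\pi^\star)-\eta(\pi_\theta)\le\frac12\sum_t\gamma^t\mathbb E^{\pi^\star}[\mathcal L_{\rm TV}(s_t)]$. By (4), tracking adds at most $\frac12H^{1/p}(1-\kappa^q)^{-1/q}\|\mathcal L_{\rm TV}\|_p$ to the suboptimality.

**Comparison with existing bounds.** The closest results differ from ours in three ways.

First, *coverage*. Xie & Jiang (2021) learn the unconstrained optimum under realizability from $\tilde O(C^2H^8L/\delta^4)$ transitions, where $C$ is a pushforward coverage constant. Jia et al. (2024) characterize policy evaluation through coverage in an aggregated MDP. Our bounds contain no such quantity, because the data are on-policy and the comparator lies in the region.

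Second, *horizon*. Xi & Xie (2026) show that general offline data require $\Omega(H^2/\delta^2)$ transitions, even under completeness and coverage. Theorem 1 shows that the on-policy trust-region problem admits linear dependence on $H$ with neither assumption.

Third, *the source of stability*. Contraction in a data-weighted $L^2$ norm is classical for on-policy evaluation (Tsitsiklis & Van Roy, 1997). It has been extended using feature-dependent conditions (Melo et al., 2008) and occupancy reweighting (van der Laan & Kallus, 2025a;b). We change the norm exponent instead. With whole trajectories, truncated importance sampling also turns a $q$-th moment bound into an $n^{-(1-1/q)}$ rate (Papini et al., 2019). Algorithm 1 obtains such rates from unlinked transitions, from which trajectory weights cannot be formed.

### 3.6 Examples of trust regions

Table 1 evaluates (8) for two common shapes. Hölder's inequality gives $m(q)\le(1+\epsilon^2)^{q-1}$ for $q\in[1,2]$. The first row is therefore the worst case at radius $\epsilon$, and its exponent is

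$$\alpha=\min\Big\{\frac12,\ \frac{\log(1/\gamma)}{\log((1+\epsilon^2)/\gamma)}\Big\}.$$

Table 1: Moment profiles, and the resulting exponent at $\gamma=0.99$, $\epsilon=0.2$.

| Region | Behavior policy | $m(q)$ | $\alpha$ |
|---|---|---|---|
| $\chi^2$ ball | some action has probability $1/(1+\epsilon^2)$ | $(1+\epsilon^2)^{q-1}$ | $\approx0.20$ |
| ratios in $[1-\epsilon,1+\epsilon]$ | two equiprobable actions | $\frac12[(1+\epsilon)^q+(1-\epsilon)^q]$ | $\approx0.27$ |

## 4 LOWER BOUNDS

A *family* is a set of MDPs that share $\mathcal S,\mathcal A,r,\gamma,\pi_0,\mathcal R$ and $\mathcal F$, and that all satisfy Assumption 1. Its *minimax risk* is the infimum, over learners, of the largest expected suboptimality in the family.

### 4.1 Small steps

**Theorem 3** (Optimality of Theorem 1)**.** *Let $\epsilon>0$ satisfy $\gamma(1+\epsilon^2)\le1$, let $k\ge1$ be an integer, and let $n\ge kH$. There is a family with $\chi^2$ balls of radius $\epsilon$ and $|\mathcal F|=2^k$ whose minimax risk is at least*

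$$\frac1{96}\,\frac{\epsilon}{1-\gamma}\sqrt{\frac kn}.$$

The proof is in Appendix A.4. When $C_\epsilon\le1$, this matches (6) simultaneously in $\epsilon$, $\gamma$, $\log|\mathcal F|$ and $n$.

### 4.2 Arbitrary steps

**Theorem 4** (Optimality of the exponent)**.** *Fix $\gamma$, a full-support action distribution $b$, and a compact set $\mathcal R\ni b$ with $\mathcal R\ne\{b\}$. Consider MDPs with $\pi_0(\cdot|s)=b$ and $\mathcal R(s)=\mathcal R$ at every state. Let $\alpha$ be given by (8).*

*(i) There is $c>0$ such that, for all integers $n\ge k\ge1$, some family with $|\mathcal F|=2^k$ has minimax risk at least $c\,(k/n)^\alpha$.*

*(ii) If $\alpha<1/2$, then for every $\alpha'>\alpha$ there are $c,C>0$ with the following property. For every $n$, some family with $|\mathcal F|=2$ has minimax risk at least $c\,n^{-\alpha'}$, although each of its members satisfies*

$$\mathbb P^\pi(s_t=s,\,a_t=a)\le C\,d_{\pi_0}(s)\,\pi_0(a|s)\qquad\text{for all policies }\pi\text{ and all }t,s,a.\tag{10}$$

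*The constants depend only on $\gamma,b,\mathcal R$ and, in (ii), on $\alpha'$.*

The proof is in Appendix A.5. Corollary 1 and part (i) show that the minimax exponent is exactly $\alpha$ for each such region. Part (i) rests on rarely visited states, as do earlier lower bounds for passively collected data (Xiao et al., 2022). Part (ii) shows that covering those states does not restore the rate. It uses the hidden-state technique of Foster et al. (2022) and Jia et al. (2024), with an age structure that loses arbitrarily little in the exponent.

## 5 CONCLUSION

With on-policy transitions and a finite realizable critic class, the best policy in a trust region can be learned without completeness or coverage assumptions. For $\gamma\epsilon^2\le(1-\gamma)/2$, we determined the minimax rate up to an absolute constant. For arbitrary steps, we determined its exponent. Beyond the FIRL threshold $\gamma(1+\epsilon^2)=1$, learning remains possible at a polynomial rate, but no learner retains the exponent $1/2$ in the worst case.

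**Limitations and future work.** Algorithm 1 keeps one weight per critic, so it is practical only for moderate ensembles. The guarantees hold in expectation, for one batch of independent transitions. They do not imply global convergence over repeated batches. We do not claim that the factor $(1+C_\epsilon^2)^{3/2}$ in (6), or the horizon and logarithmic factors in (9), are optimal.

# A Appendix

## A.1 Proofs for Sections 3.2 and 3.3

*Proof of Lemma 1.* For $\nu\in\mathcal R(s)$ and any function $\varphi$ of the action, Hölder's inequality gives

$$|\langle\nu,\varphi\rangle|\le m(q)^{1/q}\big(\mathbb E_{a\sim\pi_0(\cdot|s)}|\varphi(a)|^p\big)^{1/p}.\tag{11}$$

We also have $|V_f(s)-V_g(s)|\le\max_{\nu\in\mathcal R(s)}|\langle\nu,(f-g)(s,\cdot)\rangle|$. Jensen's inequality, (1) and (11) then give

$$\|\mathcal Tf-\mathcal Tg\|_p^p\le\gamma^p\,\mathbb E|V_f(s')-V_g(s')|^p\le\gamma^{p-1}m(q)^{p/q}\|f-g\|_p^p.$$

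Since $p-1=p/q$, this is (3).

For (4), let $W_t=\prod_{j<t}\pi(a_j|s_j)/\pi_0(a_j|s_j)$. Iterated conditioning gives $\mathbb E^{\pi_0}[W_t^q]\le m(q)^t$. By Hölder's inequality,

$$\sum_t\gamma^t\,\mathbb E^{\pi_0}[W_t\,u(s_t)]\le\Big(\sum_t(\gamma m(q))^t\Big)^{1/q}\big(H\|u\|_p^p\big)^{1/p}.$$

The left side equals the left side of (4). □

*Proof of Proposition 1.* The projection is nonexpansive and fixes $Q^\dagger$. Convergence therefore follows from (3) with $p=2$.

For divergence, we lengthen the example of Tsitsiklis & Van Roy (1996). Take states $0,\dots,T$ and an absorbing state, with start state $0$ and zero rewards. Action *go* has behavior probability $b=1/(1+\epsilon^2)$ and moves $j$ to $j+1$ for $j<T$. All other moves lead to the absorbing state. The $\chi^2$ ball of radius $\epsilon$ contains the point mass on *go*.

Let $\phi(j,\textit{go})=(\gamma b)^{-j/2}$, and let $\phi=0$ elsewhere. The span of $\phi$ contains $Q^\dagger=0$. Since $d_{\pi_0}(j)=h(\gamma b)^j$, all $T+1$ states contribute equally to $\|\phi\|_2^2$. For $c>0$, the backup $\mathcal T(c\phi)$ equals $\sqrt{\gamma/b}\,c\phi$ at states $j<T$ and vanishes elsewhere. Each iteration thus multiplies $c$ by $\sqrt{\gamma(1+\epsilon^2)}\,T/(T+1)$, which exceeds one for large $T$. □

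*Proof of Lemma 2.* We have $|X_i(g)|\le1$, so the weights stay positive. Step 1 gives $\sum_gw_i(g)X_i(g)=0$, so they sum to one. Hence $w_{n+1}(g)\le1$, which means $\sum_i\log(1+\lambda X_i(g))\le L$. The inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ gives

$$\sum_i\big(X_i(g)-\lambda X_i(g)^2\big)\le L/\lambda.$$

Since $f_i$ is independent of transition $i$, taking expectations proves (5). □

Both upper bounds also use the following consequence of greediness. At each state, $\langle\pi^\dagger-\pi_f,f\rangle\le0$, so

$$V^\dagger-\langle\pi_f,Q^\dagger\rangle\le\langle\pi_f-\pi^\dagger,\,f-Q^\dagger\rangle.\tag{12}$$

## A.2 Proof of Theorem 1

Fix a critic $f$ with values in $[0,1]$. Abbreviate $Q=Q^\dagger$ and $V=V^\dagger$, and set $\Delta=f-Q$ and $D=V_f-V$. Along a transition, $Q$ and $\Delta$ are evaluated at $(s,a)$, and a prime denotes evaluation at $s'$. Define

$$y=r+\gamma V',\qquad\xi=Q-y,\qquad e=\Delta-\gamma D'.$$

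Then $\mathrm{TD}_f=e+\xi$ and $\mathbb E[\xi\mid s,a]=0$.

Let $u(s)$ and $z(s)$ be the mean and standard deviation of $\Delta(s,\cdot)$ under $\pi_0(\cdot|s)$. Put $M=u^2+z^2$, so that $\mathbb E[M(s)]=\|\Delta\|_2^2$. Define

$$\mathcal E=h\|\Delta\|_2^2+\|z\|_2^2+\mathbb E[e^2],\qquad N=\mathbb E[\Delta^2\xi^2],\qquad\omega=\frac1{1+C_\epsilon^2}.$$

Note that $1-\gamma(1+\epsilon^2)=\omega h$ and $\epsilon^2\le h/\gamma\le2h$.

For $\nu\in\mathcal R(s)$, the Cauchy–Schwarz inequality gives

$$|\langle\nu,\varphi\rangle-\mathbb E_{\pi_0}[\varphi]|\le\epsilon\operatorname{std}_{\pi_0}(\varphi).\tag{13}$$

Since $\langle\pi^\dagger,\Delta\rangle\le D\le\langle\pi_f,\Delta\rangle$, it follows that

$$D^2\le(|u|+\epsilon z)^2=(1+\epsilon^2)M-(z-\epsilon|u|)^2.\tag{14}$$

The first lemma adapts the Dirichlet-form identity for TD (see Ollivier, 2018) to the trust-region backup.

**Lemma 3** (Unweighted signal)**.** $2\,\mathbb E[\Delta e]\ge\omega\,\mathcal E/5$.

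*Proof.* We have the pointwise identity

$$2\Delta e=\Delta^2-(\gamma D')^2+e^2.\tag{15}$$

Taking expectations and applying (1) and (14),

$$2\,\mathbb E[\Delta e]\ge\omega h\|\Delta\|_2^2+\gamma\big\|z-\epsilon|u|\big\|_2^2+\mathbb E[e^2].$$

On the other hand, $z^2\le2(z-\epsilon|u|)^2+4hM$, so

$$\mathcal E\le5h\|\Delta\|_2^2+2\big\|z-\epsilon|u|\big\|_2^2+\mathbb E[e^2].$$

Compare the two displays term by term, using $\gamma\ge1/2$ and $\omega\le1$. □

The second lemma shows that the weight $Q^2$ produces the noise term $N$ with a favorable sign.

**Lemma 4** (Weighted signal)**.** $2\,\mathbb E[Q^2\Delta e]\ge N/2-9\,\mathcal E$.

*Proof.* Multiply (15) by $Q^2$ and drop the term $Q^2e^2$. This gives

$$2\,\mathbb E[Q^2\Delta e]\ge\mathbb E\big[(y^2-Q^2)(\gamma D')^2\big]+\mathbb E[Q^2\Delta^2]-\mathbb E\big[y^2(\gamma D')^2\big].\tag{16}$$

*Step 1 (the next state).* Since $\mathbb E[y\mid s,a]=Q$, we have $\mathbb E[(y^2-Q^2)\Delta^2]=N$. Since $y,Q\in[0,1]$, we have $|y^2-Q^2|\le\min\{2|\xi|,1\}$. Also, $|(\gamma D')^2-\Delta^2|\le2|\Delta e|+e^2$. Therefore

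$$\big|(y^2-Q^2)\big((\gamma D')^2-\Delta^2\big)\big|\le4|\Delta\xi e|+e^2\le\tfrac12\Delta^2\xi^2+9e^2.$$

The first term on the right of (16) is thus at least $N/2-9\,\mathbb E[e^2]$.

*Step 2 (the next action).* Fix a state. Let $\bar Q$ and $z_Q$ be the mean and standard deviation of $Q$ under $\pi_0$. By (13), $0\le V\le\bar Q+\epsilon z_Q$. Using $\bar Q,z_Q\le1$ and $2\epsilon z_Q\le z_Q^2/2+2\epsilon^2$, we obtain

$$V^2\le\bar Q^2+\tfrac12z_Q^2+3\epsilon^2=\mathbb E_{\pi_0}[Q^2]-\tfrac12z_Q^2+3\epsilon^2.$$

Squaring is $2$-Lipschitz on $[0,1]$, so $\operatorname{std}_{\pi_0}(Q^2)\le2z_Q$. The inequality $\Delta^2\ge u^2+2u(\Delta-u)$ and Cauchy–Schwarz now give

$$\begin{aligned}\mathbb E_{\pi_0}[Q^2\Delta^2]&\ge u^2\,\mathbb E_{\pi_0}[Q^2]-4|u|z_Qz\\&\ge u^2\big(\mathbb E_{\pi_0}[Q^2]-\tfrac12z_Q^2\big)-8z^2\\&\ge u^2V^2-3\epsilon^2M-8z^2.\end{aligned}$$

By (14), $V^2D^2\le V^2u^2+z^2+\epsilon^2M$. Combining the last two bounds,

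$$V^2D^2\le\mathbb E_{\pi_0}[Q^2\Delta^2]+4\epsilon^2M+9z^2.\tag{17}$$

*Step 3 (the flow equation).* Since $y=h(r/h)+\gamma V'$, convexity gives $y^2\le h+(V')^2$. By (14), $\gamma D^2\le M$. Applying (1), then (17) and $\epsilon^2\le2h$,

$$\mathbb E\big[y^2(\gamma D')^2\big]\le\gamma\,\mathbb E\big[(h+V(s)^2)D(s)^2\big]\le\mathbb E[Q^2\Delta^2]+9h\|\Delta\|_2^2+9\|z\|_2^2.$$

Substitute this bound and Step 1 into (16). □

*Proof of Theorem 1.* For $g=Q$, the variable in Lemma 2 is $X=\frac12(1+\beta Q^2)\Delta(e+\xi)$. The term involving $\xi$ has mean zero. Since $\omega=50\beta$, Lemmas 3 and 4 give

$$\mathbb E[X]\ge\tfrac14\big(10\beta\mathcal E+\tfrac12\beta N-9\beta\mathcal E\big)=\tfrac\beta4\mathcal E+\tfrac\beta8N.$$

Since $|\Delta|\le1$, we also have $\mathbb E[X^2]\le2\,\mathbb E[e^2]+2N\le2\mathcal E+2N$. With $\lambda=\beta/16$, the terms in $N$ cancel:

$$\Phi_Q(f)\ge\tfrac\beta8\,\mathcal E\ge\tfrac\beta8\|z\|_2^2.$$

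Write $z_f$ to show the dependence on $f$. Lemma 2 gives $\frac1n\sum_i\mathbb E\|z_{f_i}\|_2^2\le128L/(\beta^2n)$. The map $f\mapsto\|z_f\|_2$ is convex, so

$$\mathbb E\|z_{\bar f}\|_2\le566\,\omega^{-1}\sqrt{L/n}.$$

By (12) and (13), the integrand in (2) for $\pi^\star$ is at most $2\epsilon z_{\bar f}$. Applying (4) with $p=2$ and $1-\kappa^2=\omega h$ gives

$$\operatorname{Sub}(\pi^\star)\le2\epsilon H\omega^{-1/2}\|z_{\bar f}\|_2.$$

Taking expectations proves (6). □

## A.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $g\in\mathcal F$ attain $\zeta$. For a critic $f$ with values in $[0,1]$, put $d=\|f-g\|_p$, so that $\|\psi(f,g)\|_q=d^{p-1}$. The conditional mean of $\mathrm{TD}_f$ is

$$f-\mathcal Tf=(f-g)+(g-Q^\dagger)-(\mathcal Tf-Q^\dagger).$$

By (3), $\|\mathcal Tf-Q^\dagger\|_p\le\kappa(d+\zeta)$. Hölder's inequality then gives $\mathbb E[X]\ge(1-\kappa)d^p-2\zeta d^{p-1}$. Since $p\ge2$, we have $\mathbb E[X^2]\le\mathbb E|f-g|^{2p-2}\le d^p$. Hence

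$$\Phi_g(f)\ge\lambda d^p-2\zeta d^{p-1}.$$

Let $Y^p=\frac1n\sum_i\mathbb E\|f_i-g\|_p^p$. Lemma 2 and Jensen's inequality give $Y^{p-1}(Y-2\zeta/\lambda)\le L/(\lambda^2n)$. It follows that $Y\le2\zeta/\lambda+(L/(\lambda^2n))^{1/p}$. By convexity,

$$\mathbb E\|\bar f-Q^\dagger\|_p\le Y+\zeta\le\Big(\frac{4L}{(1-\kappa)^2n}\Big)^{1/p}+\frac{5\zeta}{1-\kappa}.$$

Because $\kappa<1$, we have $m(q)<1/\gamma\le2$. By (11) and (12), the integrand in (2) therefore has $L^p$ norm at most $4\|\bar f-Q^\dagger\|_p$. Now apply (4), together with $(1-\kappa^q)^{1/q}\ge1-\kappa$. □

*Proof of Corollary 1.* Put $t=1/\log n$, so that $1/q=t+(1-t)/q_*$. Every allowed likelihood ratio has $L^1$ norm one. Interpolating between $L^1$ and $L^{q_*}$ gives $m(q)^{1/q}\le m(q_*)^{(1-t)/q_*}$. Thus

$$\kappa\le\gamma^t\,(\gamma m(q_*))^{(1-t)/q_*}\le\gamma^t\le1-th.$$

Using $1/p\le1/2$ and $\zeta=0$, the right side of (7) is at most $8H^{5/2}(\log n)^2(L/n)^{1/p}$. Finally, $(L/n)^{1/p}=(L/n)^\alpha(n/L)^{t\alpha}$, and $(n/L)^{t\alpha}\le\sqrt{\exp(1)/\log2}<2$. □

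## A.4 Proof of Theorem 3

**Common ingredients.** Our lower bounds use an absorbing good state with reward $h$ and an absorbing bad state with reward $0$. All other states give reward $h/2$. We *center* values by subtracting $1/2$. At a nonabsorbing state, a centered action value is then $\gamma$ times the expected centered value of the next state.

To *exit with bias $y$* means to enter the good state with probability $1/2+y$, and the bad state otherwise. The expected centered next value is then $y$. For $0\le\tau\le1/4$, the KL divergence between exits with biases $\tau$ and $-\tau$ is

$$2\tau\log\frac{1+2\tau}{1-2\tau}\le16\tau^2.\tag{18}$$

We also use the standard *two-point bound*. Suppose that two nonnegative losses sum to at least $c$ for every output, and that the two data laws are within total variation $1/2$. Integrating against the minimum of the two laws shows that the average of the two expected losses is at least $c/4$. By Pinsker's inequality, KL divergence at most $1/4$ implies total variation at most $1/\sqrt8<3/8$.

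*Proof of Theorem 3.* Take decision states $1,\dots,k$, with $d_0$ uniform on them. The actions are *wait*, $+1$ and $-1$, with behavior probabilities $\gamma$, $h/2$ and $h/2$. Instances are indexed by $\sigma\in\{\pm1\}^k$. At state $j$, *wait* stays in place, and action $a=\pm1$ exits with bias $a\sigma_j\tau$, where $\tau=\frac18\sqrt{kH/n}\le\frac18$. Let $\mathcal F$ consist of the $2^k$ functions $Q^\dagger$.

A policy that plays $\pm1$ with probabilities $x_\pm$ at state $j$ has centered value

$$\sigma_j\tau\,\frac{\gamma(x_+-x_-)}{h+\gamma(x_++x_-)}.$$

The choice $x_\pm=(h\pm\sigma_j\epsilon\sqrt{\gamma h})/2$ is nonnegative because $\gamma\epsilon^2\le h$. Its $\chi^2$ divergence from $\pi_0$ is $\gamma\epsilon^2$, so it lies in the region. The optimal centered value $v$, which is the same for both signs, therefore satisfies

$$v\ge\frac{\gamma^{3/2}}{1+\gamma}\,\tau\epsilon\sqrt H\ge\frac{\tau\epsilon\sqrt H}{6}.$$

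The centered value of a fixed policy is odd in $\sigma_j$. Its suboptimalities at state $j$ under the two signs thus sum to $2v$.

Under $\pi_0$ the two biases cancel, so $d_{\pi_0}$ does not depend on $\sigma$. A transition exits from state $j$ with probability at most $h/k$. By (18), flipping $\sigma_j$ changes the data law by KL divergence at most $16\tau^2nh/k=1/4$. Apply the two-point bound to each coordinate, and average over $j$ and $\sigma$. The risk is at least $v/2\ge\epsilon H\sqrt{k/n}/96$. □

## A.5 Proof of Theorem 4

For a string of actions $x$, write $|x|$ for its length and $\nu(x)=\prod_i\nu(x_i)$. We first build a tree whose marked leaves are rare under $b$, but much less rare under some $\nu\in\mathcal R$. The argument is the classical exponential change of measure for first passage (Siegmund, 1976).

**Lemma 5** (Hard tree)**.** *There are $\nu\in\mathcal R$ and $c_1,c_2>0$, depending only on $\gamma,b,\mathcal R$, with the following property. For all $n\ge k\ge1$, there are a tree of action strings of depth at most $T\le c_1(1+\log n)$, a set $\mathcal X$ of its leaves, and $\tau\in(0,1/4]$, such that every internal node has a child for each action and*

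$$16\tau^2\sum_{x\in\mathcal X}\gamma^{|x|}b(x)\le\frac kn,\qquad\tau\sum_{x\in\mathcal X}\gamma^{|x|}\nu(x)\ge c_2\Big(\frac kn\Big)^\alpha.\tag{19}$$

*Proof.* If $\alpha=1/2$, let the tree and $\mathcal X$ consist of the root alone, and take $\tau=\frac14\sqrt{k/n}$.

Otherwise, $q=q_*$ satisfies $\gamma m(q)=1$. Let $\nu$ attain $m(q)$, and put $\rho=\nu/b$ and $\bar\rho=\max_a\rho(a)>1$. Then $\tilde b=\gamma b\rho^q$ is a probability distribution. Since $\mathrm{KL}(\tilde b\|b)\ge0$ and $q\le2$,

$$\mathbb E_{\tilde b}[\log\rho]\ge\tfrac12\log(1/\gamma).$$

Set $\Lambda=(n/k)^{1/q}$ and $T=\lceil4\log(\Lambda\bar\rho)/\log(1/\gamma)\rceil$. Grow each string until $\rho(x):=\nu(x)/b(x)\ge\Lambda$ or $|x|=T$. Let $\mathcal X$ be the set of leaves with $\rho(x)\ge\Lambda$. Every leaf satisfies $\rho(x)\le\Lambda\bar\rho$.

Draw actions independently from $\tilde b$ until a leaf is reached. Wald's identity bounds the expected depth of this leaf by $2\log(\Lambda\bar\rho)/\log(1/\gamma)\le T/2$. Leaves outside $\mathcal X$ have depth $T$, so Markov's inequality gives

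$$\frac12\le\sum_{x\in\mathcal X}\gamma^{|x|}b(x)\rho(x)^q\le1.$$

Consequently, $\sum_{\mathcal X}\gamma^{|x|}b(x)\le\Lambda^{-q}=k/n$ and $\sum_{\mathcal X}\gamma^{|x|}\nu(x)\ge\frac12(\Lambda\bar\rho)^{1-q}$. Since $\Lambda^{1-q}=(k/n)^\alpha$, taking $\tau=1/4$ proves (19). □

Because $\mathcal R\ne\{b\}$, some action $a_1$ has $R:=\max_{\nu'\in\mathcal R}\nu'(a_1)-\min_{\nu'\in\mathcal R}\nu'(a_1)>0$.

*Proof of part (i).* Take $k$ copies of the tree, and give copy $j$ a sign $\sigma_j$. At an internal node $x$, action $a$ leads to $xa$. Leaves in $\mathcal X$ exit with bias $\sigma_j\tau$, and other leaves exit with bias zero.

Let $v_\pm$ be the optimal centered value of the root under the two signs. We have $v_-\le0$, and playing $\nu$ everywhere gives a lower bound on $v_+$. By (19),

$$\Gamma:=v_+-v_-\ge\gamma c_2(k/n)^\alpha.$$

Give each copy a decision state with initial probability $1/(4k)$. At that state, $a_1$ leads to the root, and all other actions exit with bias $(v_++v_-)/2$. Split the remaining initial probability equally between the two absorbing states. Let $\mathcal F$ consist of the $2^k$ functions $Q^\dagger$.

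At decision state $j$, the value of $a_1$ exceeds that of the other actions by $\sigma_j\gamma\Gamma/2$. For any policy in $\Pi$, the integrands of (2) at this state under the two signs therefore sum to $R\gamma\Gamma/2$.

To compare data laws, run $\pi_0$ from $d_0$ and stop after each step with probability $h$. The last step of this episode is distributed as one transition, so revealing the whole episode can only increase KL divergence. The expected number of steps taken from a state $s$ is $Hd_{\pi_0}(s)$. For node $x$ of any copy, this is at most $\gamma^{|x|}b(x)/(4k)$. By the chain rule, (18) and (19), flipping $\sigma_j$ changes the law of $n$ episodes by KL divergence at most $1/4$.

Keep only the term $t=0$ in (2), and apply the two-point bound to each coordinate. The risk is at least $R\gamma\Gamma/32$. □

*Proof of part (ii).* Take $k=1$ and an integer $\ell\ge2$, and put $\varrho=1-1/\ell$. We modify the construction so that no trajectory stays in the tree for more than $\ell$ steps.

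*Step 1 (ages).* Define $v_\sigma(x)=\gamma\sigma\tau$ on $\mathcal X$ and $v_\sigma(x)=0$ on the other leaves. At internal nodes, define

$$v_\sigma(x)=\max_{\nu'\in\mathcal R}\sum_a\nu'(a)\,\gamma\varrho^2v_\sigma(xa).$$

Replace each node $x$ by states $(x,i)$ with *ages* $i\in\{0,\dots,\ell-1\}$. Leaves exit as before. At an internal node, action $a$ has the following effect:

- If $i<\ell-1$, it leads to $(xa,i+1)$ with probability $\varrho$. Otherwise it exits with bias $-\varrho\,v_\sigma(xa)$.
- If $i=\ell-1$, it exits with bias $\varrho^2v_\sigma(xa)$.

All biases have magnitude at most $1/4$. By backward induction, the optimal centered action value is $\gamma\varrho^2v_\sigma(xa)$ in both cases, because $\varrho-\varrho/\ell=\varrho^2$. Thus $Q^\dagger$ does not depend on the age.

The decision state is as in part (i), with $v_\pm$ now denoting the new root values. Action $a_1$ enters the root at a uniformly random age. By (19),

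$$\Gamma=v_+-v_-\ge\gamma c_2\,\varrho^{2T}n^{-\alpha}.\tag{20}$$

*Step 2 (equal occupancy across ages).* Give the decision state initial probability $1/4$, and put $\iota=\gamma b(a_1)/(4\ell)$. For each non-root node, set $d_0(x,0)=\iota(\gamma\varrho)^{|x|}b(x)$. These probabilities sum to at most $\iota\ell\le1/4$. Split the remainder equally between the absorbing states, so that each receives at least $1/4$. Induction on depth gives

$$Hd_{\pi_0}(x,i)=\iota(\gamma\varrho)^{|x|}b(x)\qquad\text{for every age }i.\tag{21}$$

*Step 3 (coverage).* Under any policy, a nonabsorbing state can be visited only at times $t\le\ell$. With $b_{\min}=\min_ab(a)$, such a state satisfies

$$\mathbb P^\pi(s_t=s)\le b_{\min}^{-\ell}\,\mathbb P^{\pi_0}(s_t=s)\le H(\gamma b_{\min})^{-\ell}d_{\pi_0}(s).$$

Each absorbing state has $d_{\pi_0}(s)\ge1/4$. Hence (10) holds with $C=4H(\gamma b_{\min})^{-\ell-1}$.

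*Step 4 (data without ages).* Suppose the ages are erased from the data. By (21), summing the flow equation over ages gives the flow equation of the MDP whose kernel is averaged uniformly over ages. The erased data are therefore distributed as data from that averaged MDP.

At an internal node, the averaged MDP moves to $xa$ with probability $\varrho^2$. Otherwise it exits with bias zero, because

$$\varrho\cdot\tfrac1\ell\cdot\big(-\varrho\,v_\sigma(xa)\big)+\tfrac1\ell\cdot\varrho^2v_\sigma(xa)=0.$$

The two averaged MDPs thus differ only on $\mathcal X$. By (21), the expected number of visits to $x$ in an episode is at most $\gamma^{|x|}b(x)/4$. As in part (i), the erased data laws have KL divergence at most $1/4$, and hence total variation less than $3/8$.

*Step 5 (hiding the ages).* Split each $(x,i)$ into $N=16n^2$ identical copies. Every entry into $(x,i)$, including an initial one, selects a uniformly random copy. Independently for each $x$, name its $\ell N$ copies by a uniformly random bijection onto $\{x\}\times\{1,\dots,\ell N\}$. This preserves $Q^\dagger$ and (10). Since $Q^\dagger$ depends on a tree state only through $x$, the same two critics serve all namings. The family consists of both signs and all namings.

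The data contain at most $2n$ occurrences of tree states. Their copy indices are independent and uniform, and are independent of the nodes and ages. They are all distinct with probability at least $1-2n^2/N=7/8$. On this event, the observed names at each node are uniformly random distinct names, whatever the ages are. The observed data can then be generated from the erased data without knowing $\sigma$. Averaged over namings, the two data laws are therefore within total variation $3/8+1/8=1/2$.

The two-point bound at the decision state gives risk at least $R\gamma\Gamma/32$. Finally, $\varrho\ge\exp(-2/\ell)$ and $T\le c_1(1+\log n)$, so (20) gives

$$\Gamma\ge\gamma c_2\exp(-4c_1/\ell)\,n^{-\alpha-4c_1/\ell}.$$

Choosing $\ell\ge4c_1/(\alpha'-\alpha)$ completes the proof. □
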